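# The Computational Price of Heavy Tails in Noise-Tolerant Multiclass Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiclass linear classifiers can be learned efficiently under nasty noise from mixtures of bounded covariance distributions, provided that the margin grows polynomially with the inverse error. We determine what can be achieved when the margin is fixed. Let $\gamma$ be the margin, $\sigma^2$ the covariance bound and $\eta$ the noise rate. We give a polynomial-time learner whose error is arbitrarily close to $\frac{\sigma\sqrt\eta}{\sqrt2\,\gamma}+3\eta$, for every fixed number of classes and components. Conversely, unless $\mathsf{NP}=\mathsf{RP}$, error below $\frac{\sigma\sqrt\eta}{\sqrt2\,\gamma}-3\eta$ is unattainable whenever the first term is at most $1/2$. Both statements concern learners that output an arbitrary function of boundedly many halfspaces. Since error about $2\eta$ is statistically possible, heavy tails create a quadratic computational gap. Its leading constant does not depend on the number of classes.

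## 1 Introduction

This paper studies how accurately a multiclass linear classifier (MLC) can be learned in polynomial time from corrupted, heavy-tailed data. A recent line of work obtains strong noise tolerance by combining a margin $\gamma$ with a mixture assumption [Tal20, She25]. Adhikari and Zeng [AZ26] extended it to $k$ classes and to components that only have covariance at most $\sigma^2I$. To reach error $\epsilon$, they require $\gamma\gtrsim\sigma\log(k/\epsilon)$ for logconcave components and $\gamma\gtrsim\sigma\sqrt{k/\epsilon}$ in general. They observe that, once the larger margin is granted, heavy tails cost neither samples nor time.

At a small noise rate $\eta$, however, no margin is statistically needed. Empirical risk minimization has error about $2\eta$ on every distribution [BEK02]. This suggests a question.

> Is the larger margin the price of computation? What is the least error attainable in polynomial time for a given margin, variance and noise rate, and does it grow with the number of classes?

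We determine this error up to an additive $3\eta$, in the following model.

**Definition 1 (Learning with nasty noise).** Let $\mathcal D$ be a distribution on $\mathbb R^d\times[k]$. When the learner requests $n$ examples, an adversary draws them independently from $\mathcal D$, inspects them, and replaces at most $\eta n$ by arbitrary pairs. The error of a hypothesis $h$ is $\mathrm{err}(h)=\Pr_{(x,y)\sim\mathcal D}[h(x)\ne y]$.

### 1.1 Main results

We use the two assumptions of [AZ26], with no condition on the weights or means of the components.

**Assumption 1 (Margin).** There is $W^*\in\mathbb R^{k\times d}$ with $\|W^*\|_F\le1$ such that, almost surely under $\mathcal D$, $(W^*x)_y-(W^*x)_c\ge\gamma$ for all $c\ne y$.

**Assumption 2 (Mixture).** The law of $x$ is a mixture of $K$ distributions, each with covariance at most $\sigma^2I$.

**Definition 2 (Efficiently attainable error).** Let $\mathcal H_L$ consist of all maps
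$$x\mapsto F\big(\mathbf 1[v_1\cdot x>b_1],\dots,\mathbf 1[v_L\cdot x>b_L]\big),\qquad F:\{0,1\}^L\to[k].$$
Fix $k,K,\sigma,\gamma,\eta$. An error $\epsilon>0$ is *efficiently attainable* if, for some $L$ and every fixed $\delta>0$, there is a learner with the following guarantee. It runs in time polynomial in $d$ and the bit length of the examples. Under Assumptions 1 and 2, with probability at least $1-\delta$, it outputs $h\in\mathcal H_L$ with $\mathrm{err}(h)\le\epsilon$.

MLCs with biases and one-versus-one votes belong to $\mathcal H_L$ for $L=\binom k2$. Throughout the paper,
$$\epsilon_0=\frac{\sigma\sqrt\eta}{\sqrt2\,\gamma}.$$

**Theorem 3 (Main theorem, upper bound).** For all $k$ and $K$, every $\epsilon>\epsilon_0+3\eta$ is efficiently attainable, using $O(d\log d)$ examples.

**Theorem 4 (Main theorem, lower bound).** Let $k,K\ge2$ and $\epsilon_0\le1/2$. Unless $\mathsf{NP}=\mathsf{RP}$, no $\epsilon<\epsilon_0-3\eta$ is efficiently attainable. This holds even if there are two components of equal weight, each carrying one label, and the adversary only changes labels.

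The exponent of the running time in Theorem 3 depends on the fixed parameters. A fully polynomial learner that outputs a linear classifier comes within a factor $2-2/k$ of the threshold.

**Theorem 5 (Linear output).** Let $a\in(\eta,1)$ and $\xi,\delta\in(0,1)$. In time polynomial in $d,k,1/\xi,\log(1/\delta)$ and the bit length, Algorithm 3 outputs an MLC with biases. With probability at least $1-\delta$, its error is at most
$$\Big(2-\frac2k\Big)\frac{\epsilon_0}{\sqrt{1-\eta/a}}+2\eta+kKa+4\xi .$$

**Remark 6 (Implication for $k=2$).** With $a=\xi=\eta^{3/4}$, this bound is $(2-2/k+o(1))\epsilon_0$ as $\eta\to0$. For two classes, pruned hinge loss minimization with a tuned threshold therefore has the optimal leading constant.

**Remark 7 (The margin is a computational requirement).** Take $\eta=\epsilon/4$ and $\epsilon\le1/4$, so that no margin is statistically needed. By Theorem 3, any $\gamma>\sqrt2\,\sigma/\sqrt\epsilon$ suffices for efficient learning, for every $k$. By Theorem 4, $\gamma=\sigma/(5\sqrt\epsilon)$ does not, and hence neither does a smaller margin. In this regime the factor $1/\sqrt\epsilon$ in [AZ26] is necessary, and the factor $\sqrt k$ is not.

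### 1.2 Overview of techniques

**Pruning without clustering.** We join each example to many examples with the same label, subject to a covariance bound on the edge differences. This is a convex program and needs no separation between components. The resulting weighted sample has second moment about $\sigma^2$ outside a subspace of bounded dimension.

**Removing the multiclass loss.** A tie among $r$ classes causes error $1-1/r$, whereas the hinge loss charges all ties equally. We instead solve a semidefinite relaxation that gives each example a mean score vector and a score covariance. A tie among $r$ classes must then be paid for with variance in $r-1$ directions. This makes two-way ties the worst case.

**Hardness.** We use a centered variable that equals $1$ except on a rare event, where it is very negative. One copy is almost always positive, while a spread-out combination of independent copies is nearly Gaussian and hence nearly symmetric. Combining this test with Label Cover gives the matching constant.

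## 2 Related Work

Talwar [Tal20] and Shen [She25] analyzed hinge loss minimization for logconcave mixtures with a margin. The closest work, [AZ26], combines it with the clustering algorithm of [DKLP25]. Li [Li26] proved a $\sqrt\eta$ barrier for second-moment reweighting, which applies to that method only. Upper bounds of order $\sqrt\eta$ under bounded covariance are familiar from robust optimization [DKK+19]. Robust multiclass learning under a single Gaussian or logconcave marginal is studied in [DIM26, DKM26], and statistically optimal error in [BEK02, Bla26].

For instances in the unit ball, the hinge loss is nearly optimal among convex losses [BLSS12]. In that setting a fixed margin permits near-optimal error in polynomial time, so the hardness results of [BS00, DKM19] need a vanishing margin. Without distributional assumptions, noisy halfspaces are hard to learn even weakly by halfspaces or low-degree polynomial thresholds [FGKP06, GR06, BGS18]. These results do not identify a tradeoff between margin, variance and noise. We know of no earlier sharp threshold for this tradeoff, even for $k=2$.

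Several tools are borrowed. The reduction follows [GRSW12, BRS15] in combining smooth Label Cover [Kho02], a constraint subspace and a Berry–Esseen test. Hardness against functions of several halfspaces appears in [KS08]. Representing each point through many others appears in [SCV18], and semidefinite relaxations with outlier indicators in [XCS06]. Rounding through random projections and a finite partition follows [RS09].

## 3 Preliminaries

We write $(x_i,y_i)_{i\le n}$ for the corrupted sample. An index is *dirty* if its example was replaced, and *clean* otherwise. For a score vector $v\in\mathbb R^k$, let $\mathrm{gap}_{yc}(v)=v_y-v_c$. Unmarked norms are Euclidean for vectors and spectral for matrices.

**Losses.** The multiclass hinge loss and the error under weights $p\in[0,1]^n$ are
$$\mathrm{hinge}(v,y)=\max_{c}\big(\mathbf 1[c\ne y]-\mathrm{gap}_{yc}(v)\big),\qquad \mathrm{err}_p(h)=\frac1n\sum_ip_i\mathbf 1[h(x_i)\ne y_i].$$
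The hinge loss is $\sqrt2$-Lipschitz in $v$.

**Parameters.** Given an accuracy $\xi\in(0,1)$, put
$$s^2=(1+\xi)\sigma^2,\quad B=\frac1{(1-\xi)\gamma},\quad \mathcal E=\frac{B^2s^2}{1-\xi},\quad \eta'=\eta+\xi,\quad \theta=\sqrt{\frac{\eta'}{8\mathcal E}},\quad J=\Big\lceil\frac{8\sqrt{k+3}}{\xi^2}\Big\rceil .$$
As usual, we describe convex programs, eigenvectors and sampling in exact arithmetic. Computing them to polynomially many bits introduces errors negligible compared with $\xi$.

## 4 Algorithm

Both learners begin with the same pruning step.

**Algorithm 1 (Neighbor pruning, with parameter $a$).** Maximize $\sum_ip_i$ over symmetric nonnegative $n\times n$ matrices $P$ with row sums $p_i\le1$, subject to
$$P_{ij}=0\ \text{ if }y_i\ne y_j,\qquad P_{ij}\le\frac{p_i}{an},\qquad \sum_{i<j}P_{ij}(x_i-x_j)(x_i-x_j)^\top\preceq ns^2I. \tag{1}$$
Return $p$.

The main learner searches exhaustively in the few directions of large second moment and uses a relaxation in the others.

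**Algorithm 2 (Semidefinite learner).**

1. Run Algorithm 1 with $a=\xi/(kK)$. Let $V$ be the span of the eigenvectors of $\frac1n\sum_ip_ix_ix_i^\top$ with eigenvalue above $s^2/(1-\xi)$. Write $x=x^\parallel+x^\perp$ with $x^\parallel\in V$ and $x^\perp\perp V$.

2. Consider every system of at most $k\dim V$ equations $\mathrm{gap}_{y_ic}(Ux_i^\parallel)=\tau$ in a linear map $U:V\to\mathbb R^k$. Here each $\tau$ is a multiple of $\xi$ with $|\tau|\le2+\sqrt{2\mathcal E/\xi}$. List one solution of each solvable system.

3. For each listed $U$, minimize $\frac1n\sum_ip_i(1-\mathbb ET_i)$ over a random $k\times d$ matrix $W$ and real random variables $T_1,\dots,T_n$, subject to
$$\mathbb E\|W\|_F^2\le B^2,\qquad \mathbb ET_i^2=\mathbb ET_i,\qquad \mathbb E\Big[T_i\big(\mathrm{gap}_{y_ic}(Ux_i^\parallel+Wx_i^\perp)-1\big)\Big]\ge0\quad(c\ne y_i). \tag{2}$$
Keep the best $U$. Put $M(x)=Ux^\parallel+(\mathbb EW)x^\perp$ and $G=W-\mathbb EW$.

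4. Draw independent copies $G_1,\dots,G_{J^2}$ of $G$. Partition $\mathbb R^d$ into cells by the following halfspaces:
   - $\mathrm{gap}_{yc}(M(x))>\tau$, for $y\ne c$ and $\tau\in\xi\mathbb Z\cap[-2,2]$;
   - $\sqrt\theta\,(G_lx^\perp)_c>\tau$, for all $l,c$ and $\tau\in\frac1J\mathbb Z\cap[-J,J]$.

   Give each cell the label of largest total weight $p$ within it.

5. Repeat Step 4 $\lceil\log_2(2/\delta)\rceil$ times and return the hypothesis with least $\mathrm{err}_p$.

Program (2) is linear in the second-moment matrix of $(1,W,T_1,\dots,T_n)$. Every positive semidefinite matrix with first entry $1$ is realized by jointly Gaussian variables. Thus (2) is a semidefinite program, and we take $G$ to be Gaussian.

**Algorithm 3 (Weighted multiclass SVM).** Run Algorithm 1. Find $\widehat W$ minimizing $\sum_ip_i\,\mathrm{hinge}(Wx_i,y_i)$ by linear programming. Return the classifier with scores $\widehat Wx+te_c$, where $c\in[k]$ and $t\in[0,1]$ minimize $\mathrm{err}_p$.

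## 5 Analysis

The analysis has three parts: pruning, the two learners, and hardness. Proofs are in Appendices A to C.

### 5.1 Pruning and Sample Complexity

It suffices to find a hypothesis with small weighted error.

**Lemma 8 (Transfer).** If $n$ is large enough, then with probability at least $1-\delta/2$, every $h\in\mathcal H_L$ satisfies
$$\mathrm{err}(h)\le\mathrm{err}_p(h)+2\eta+kKa+3\xi.$$
For fixed $L,k,\xi,\delta$, a sample of size $O(d\log d)$ suffices. If $h$ ranges only over MLCs with biases, size $\mathrm{poly}(d,k,1/\xi,\log(1/\delta))$ suffices.

The next lemma keeps the exhaustive search polynomial, however far apart the means are.

**Lemma 9 (Few large directions).** In Algorithm 2, $\dim V\le1/(a\xi^2)$.

### 5.2 Analysis of Algorithms

**Lemma 10 (Value of the relaxation).** For some listed $U$, program (2) has value at most $\eta'$.

For the solution kept in Step 3, define
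$$t_i=\mathbb ET_i,\qquad \omega_i=\frac{1-t_i}{t_i},\qquad \Gamma_i=\mathrm{Cov}(Gx_i^\perp),\qquad \ell_i=\min\Big\{1,\ \frac{\omega_i}{8\theta}+\theta\,\mathrm{tr}\,\Gamma_i\Big\}.$$
Here $t_i\in[0,1]$, because $\mathrm{Var}\,T_i=t_i(1-t_i)$. We set $\ell_i=1$ when $t_i=0$.

The following inequality is the reason that $k$ does not enter the threshold. It says that a cell cannot contain many labels that all have small cost.

**Lemma 11 (Cell inequality).** Let $S\subseteq[k]$. For each $y\in S$, let $i_y$ be an index with label $y$ and $\ell_{i_y}<1$. Suppose these examples lie in one cell and $\theta\|\Gamma_{i_y}-\Gamma_{i_c}\|\le\xi$ for all $y,c\in S$. Then
$$\sum_{y\in S}(1-\ell_{i_y}-3\xi)\le1 .$$

**Proposition 12 (Rounding).** With probability at least $1/2$, Step 4 produces $h$ with $\mathrm{err}_p(h)\le\sqrt{\eta'\mathcal E/2}+\eta'+5\xi$.

For the hinge loss, we charge each dirty example to its clean neighbors.

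**Proposition 13 (Weighted SVM).** The output of Algorithm 3 satisfies $\mathrm{err}_p(h)\le(2-2/k)\,\epsilon_0\sqrt{(1+\xi)/(1-\eta/a)}$.

### 5.3 Hardness

For rational $\nu\in(0,1/2]$, put $\Lambda=(1-\nu)/\nu\ge1$. Let $\phi$ equal $1$ with probability $1-\nu$ and $-\Lambda$ with probability $\nu$. Then
$$\mathbb E\phi=0,\qquad \mathbb E\phi^2=\Lambda,\qquad \mathbb E|\phi|\le2,\qquad \mathbb E|\phi|^3\le\Lambda^2.$$

**Proposition 14 (Finding a skewed direction is hard).** Fix $\nu$, $L$ and $\kappa>0$. There is a polynomial-time map from 3SAT formulas to explicitly listed rational distributions of a vector $Z$, with $\mathbb EZZ^\top\preceq\Lambda I$, such that:

- If the formula is satisfiable, there is a unit vector $w$ such that $w\cdot Z$ has the law of $\phi$ and $\|\mathbb E[\mathrm{sign}(w\cdot Z)Z]\|\le2$.
- Otherwise, $\Pr[h(Z)=1]-\Pr[h(-Z)=1]\le\kappa$ for every $h\in\mathcal H_L$.

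To obtain Theorem 4, we place this distribution in the tails of two clusters, with mass about $2\epsilon_0$. An efficient learner errs on about half of that mass.

## 6 Conclusion and Limitations

With the other parameters fixed and $\eta\to0$, the least efficiently attainable error is $(1+o(1))\,\sigma\sqrt\eta/(\sqrt2\gamma)$ for every $k,K\ge2$, unless $\mathsf{NP}=\mathsf{RP}$. The statistical error is $O(\eta)$.

The lower bound concerns functions of boundedly many halfspaces and does not rule out arbitrary hypotheses. Its instances use only two labels, so requiring $k$ balanced classes might lower the threshold. For linear output and $k\ge3$, a factor $2-2/k$ remains between our bounds. The threshold under bounded moments of order above two is also open.

## A Pruning and Sample Complexity

The standard facts used below are stated in Appendix D.

**Proof of Lemma 8.** Consider the sample before corruption. Call an example *typical* if $\|x-\mu\|^2\le d\sigma^2/\xi$, where $\mu$ is the mean of its component. By Markov's inequality, each example is typical with probability at least $1-\xi$.

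Let $n\ge C\xi^{-3}d\log(2d/\delta)$ for a large constant $C$. By Hoeffding's inequality and Fact 15, with probability at least $1-\delta/4$, at most $2\xi n$ examples are atypical and
$$\sum_{\text{typical}}(x-\mu)(x-\mu)^\top\preceq ns^2I.$$

Group the clean typical examples by component and label. Discard the groups with fewer than $an$ members, which loses at most $kKan$ examples. Put $P_{ij}=1/|A|$ when $i,j$ lie in the same remaining group $A$, and $P_{ij}=0$ otherwise. If $A$ has empirical mean $\bar x$ and component mean $\mu$, then
$$\frac1{|A|}\sum_{i<j\in A}(x_i-x_j)(x_i-x_j)^\top=\sum_{i\in A}(x_i-\bar x)(x_i-\bar x)^\top\preceq\sum_{i\in A}(x_i-\mu)(x_i-\mu)^\top .$$
So this $P$ satisfies (1), and the optimal weights obey $\sum_i(1-p_i)\le(\eta+2\xi+kKa)n$.

The original and corrupted samples differ in at most $\eta n$ places. The error of any $h$ on the original sample is therefore at most $\mathrm{err}_p(h)+2\eta+2\xi+kKa$.

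By Sauer's lemma, $\mathcal H_L$ has at most $k^{2^L}(n+1)^{(d+1)L}$ error patterns on $n$ examples. MLCs with biases have at most $(n+1)^{(d+1)k^2}$. At the stated sample sizes, Fact 16 bounds the generalization error by $\xi$ with probability at least $1-\delta/4$. ∎

**Proof of Lemma 9.** Restrict to indices with $p_i>0$ and put $N_{ij}=P_{ij}/\sqrt{p_ip_j}$. By (1),
$$\|N\|_F^2=\sum_{i,j}\frac{P_{ij}}{p_i}\cdot\frac{P_{ij}}{p_j}\le\frac1{an}\sum_j\sum_i\frac{P_{ij}}{p_j}\le\frac1a .$$
Hence $N$ has at most $1/(a\xi^2)$ eigenvalues above $\xi$. For a unit vector $v$, let $f_i=\sqrt{p_i}\,(v\cdot x_i)$. Then
$$\|f\|^2-f^\top Nf=\sum_{i<j}P_{ij}(v\cdot x_i-v\cdot x_j)^2\le ns^2.$$
Requiring $f$ to be orthogonal to the eigenvectors of $N$ with eigenvalue above $\xi$ imposes at most $1/(a\xi^2)$ linear conditions on $v$. Under these conditions, $\frac1n\sum_ip_i(v\cdot x_i)^2\le s^2/(1-\xi)$. The Courant–Fischer theorem finishes the proof. ∎

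## B Analysis of Algorithms

By the definition of $V$, every $k\times d$ matrix $A$ satisfies
$$\frac1n\sum_ip_i\|Ax_i^\perp\|^2\le\frac{s^2}{1-\xi}\|A\|_F^2. \tag{3}$$

**Proof of Lemma 10.** Let $W_0=BW^*$. It has margin at least $1/(1-\xi)\ge1+\xi$ on clean examples. Let $\mathcal I$ be the set of clean indices with $\|W_0x_i^\perp\|^2\le\mathcal E/\xi$. By (3) and Markov's inequality, $\sum_{i\notin\mathcal I}p_i\le\eta'n$.

For $i\in\mathcal I$ and $c\ne y_i$, put $b_{ic}=\mathrm{gap}_{y_ic}(W_0x_i^\perp)$, so that $|b_{ic}|\le\sqrt{2\mathcal E/\xi}$. Let $\tau_{ic}$ be the multiple of $\xi$ in $[1-b_{ic},\,1+\xi-b_{ic})$. The inequalities
$$\mathrm{gap}_{y_ic}(Ux_i^\parallel)\ge\tau_{ic}\qquad(i\in\mathcal I,\ c\ne y_i)$$
define a polyhedron, which contains the restriction of $W_0$ to $V$.

A minimal face of a nonempty polyhedron is an affine subspace obtained by turning some of the inequalities into equations. At most $k\dim V$ equations are needed. Thus Step 2 lists a point $U$ of the polyhedron.

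For this $U$, the scores $Ux_i^\parallel+W_0x_i^\perp$ have margin at least $1$ on $\mathcal I$. The deterministic choice $W=W_0$, $T_i=\mathbf 1[i\in\mathcal I]$ is feasible for (2) and has value at most $\eta'$. ∎

**Proof of Lemma 11.** The claim is trivial if $|S|\le1$, so let $r=|S|\ge2$. For each index $i$ under consideration, put $\Delta_i=\mathbb E[T_iGx_i^\perp]/t_i$. The last constraint of (2) and the Cauchy–Schwarz inequality give
$$\mathrm{gap}_{y_ic}(M(x_i)+\Delta_i)\ge1\quad(c\ne y_i),\qquad (u\cdot\Delta_i)^2\le\omega_i\,u^\top\Gamma_iu\quad(u\in\mathbb R^k). \tag{4}$$

For $y\in S$, let $u_y=e_y-\frac1r\sum_{c\in S}e_c$. Then $u_y\cdot v=\frac1r\sum_{c\in S}\mathrm{gap}_{yc}(v)$, and $\sum_yu_yu_y^\top$ is an orthogonal projection of rank $r-1$. Summing the first part of (4) gives
$$r-1\le\sum_yu_y\cdot M(x_{i_y})+\sum_yu_y\cdot\Delta_{i_y}. \tag{5}$$

*Part 1: the mean scores.* Since $\ell_i<1$, the AM–GM inequality gives $\omega_i\,\mathrm{tr}\,\Gamma_i\le2$. By (4), $|\mathrm{gap}_{y_ic}(\Delta_i)|\le2$, and so $\mathrm{gap}_{y_ic}(M(x_i))\ge-1$. For distinct $y,c\in S$ we therefore have
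$$A:=\mathrm{gap}_{yc}(M(x_{i_y}))\ge-1,\qquad A':=\mathrm{gap}_{yc}(M(x_{i_c}))\le1 .$$
If $A-A'>\xi$, then $[A',A)\cap[-2,2]$ contains a multiple of $\xi$, and the two examples lie in different cells. Hence $A-A'\le\xi$. The first sum in (5) equals $\frac1r\sum_{\{y,c\}}(A-A')$, so it is at most $r\xi/2$.

*Part 2: the covariances.* Put
$$X=\theta\sum_yu_y^\top\Gamma_{i_y}u_y,\qquad Y=\frac1{8\theta}\sum_y\omega_{i_y}.$$
By (4) and Cauchy–Schwarz, the second sum in (5) is at most $\sqrt{8XY}\le Y+2X$. For each $c\in S$,
$$X\le\theta\sum_yu_y^\top\Gamma_{i_c}u_y+r\xi\le\theta\,\mathrm{tr}\,\Gamma_{i_c}+r\xi .$$
Averaging over $c$ and using $r\ge2$ gives $2X\le\theta\sum_c\mathrm{tr}\,\Gamma_{i_c}+2r\xi$.

*Combining.* Inequality (5) now yields $r-1\le\sum_y\ell_{i_y}+3r\xi$, which is the claim. ∎

**Proof of Proposition 12.**

*Part 1: the total cost.* For $A>0$ and $t_i>0$,
$$\min\{1,A\omega_i\}\le(1-t_i)+t_iA\omega_i=(1+A)(1-t_i).$$
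The final bound also holds for $t_i=0$. By (2) and (3), $\frac1n\sum_ip_i\,\mathrm{tr}\,\Gamma_i\le\mathcal E$. Lemma 10 and the choice of $\theta$ give
$$\frac1n\sum_ip_i\ell_i\le\Big(1+\frac1{8\theta}\Big)\eta'+\theta\mathcal E=\eta'+\sqrt{\eta'\mathcal E/2}. \tag{6}$$

*Part 2: a cell nearly determines the covariance.* Let $q$ clip each coordinate of a vector to $[-J,J]$ and round it up to a multiple of $1/J$. With $g_l=\sqrt\theta\,G_lx^\perp$, the matrix
$$\widehat\Gamma(x)=J^{-2}\sum_lq(g_l)q(g_l)^\top$$
is constant on each cell.

Take $x=x_i$ with $\ell_i<1$. Each $g=g_l$ is a centered Gaussian whose covariance $\theta\Gamma_i$ has trace at most $1$, so $\mathbb E\|g\|^4\le3$. The map $q$ changes coordinate $c$ by at most $\max\{1,g_c^2\}/J$. Hence $\mathbb E\|q(g)-g\|^2\le(k+3)/J^2$, which gives
$$\mathbb E\|q(g)q(g)^\top-gg^\top\|_F\le3\sqrt{k+3}/J .$$
By independence, $\mathbb E\|J^{-2}\sum_lg_lg_l^\top-\theta\Gamma_i\|_F\le\sqrt3/J$. By the choice of $J$, it follows that $\mathbb E\|\widehat\Gamma(x_i)-\theta\Gamma_i\|\le\xi^2/2$.

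Call an index with $\ell_i<1$ *accurate* if $\|\widehat\Gamma(x_i)-\theta\Gamma_i\|\le\xi/2$, and *inaccurate* otherwise. Each such index is inaccurate with probability at most $\xi$. So with probability at least $1/2$, the inaccurate indices have total weight at most $2\xi n$.

*Part 3: labeling the cells.* Fix a cell. Let $\pi_y$ be the largest value of $(1-\ell_i-3\xi)_+$ over its accurate indices with label $y$, or $0$ if there are none. Lemma 11, applied to the labels with $\pi_y>0$, gives $\sum_y\pi_y\le1$.

Let $z_y$ be the weight of label $y$ in the cell. The correctly classified weight in the cell is
$$\max_yz_y\ge\sum_y\pi_yz_y\ge\sum_{i\text{ accurate, in the cell}}p_i(1-\ell_i-3\xi).$$
Summing over cells gives $\mathrm{err}_p(h)\le\frac1n\sum_ip_i\ell_i+5\xi$. Now apply (6). ∎

**Proof of Theorem 3.** The number $L$ of halfspaces in Step 4 depends only on $k$ and $\xi$. By Lemma 9, the list in Step 2 has polynomial size when the parameters are fixed. By Lemma 8 and Proposition 12, with probability at least $1-\delta$,
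$$\mathrm{err}(h)\le\sqrt{\eta'\mathcal E/2}+3\eta+10\xi.$$
The right side tends to $\epsilon_0+3\eta$ as $\xi\to0$. ∎

**Proof of Proposition 13.** Let $H_i=\mathrm{hinge}(W^*x_i/\gamma,y_i)$, which vanishes on clean indices. If $i$ is dirty, $j$ is clean and $P_{ij}>0$, then $y_i=y_j$. The Lipschitz bound then gives $H_i\le\sqrt2\,\|W^*(x_i-x_j)\|/\gamma$. By (1), $\sum_{j\text{ clean}}P_{ij}\ge(1-\eta/a)p_i$. Therefore
$$\Big(1-\frac\eta a\Big)\sum_{i\text{ dirty}}p_iH_i^2\le\frac2{\gamma^2}\sum_{i\text{ dirty},\ j\text{ clean}}P_{ij}\|W^*(x_i-x_j)\|^2\le\frac{2ns^2}{\gamma^2},$$
where the last step uses that each unordered pair occurs at most once. By Cauchy–Schwarz,
$$\frac1n\sum_ip_iH_i\le2\epsilon_0\sqrt{\frac{1+\xi}{1-\eta/a}} .$$
The weighted loss of $\widehat W$ is no larger.

Now choose $c\in[k]$ and $t\in[0,1]$ uniformly, and consider an example with label $y$ and hinge loss $H$ under $\widehat W$.

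- If $H\le1$, then almost surely an error requires $c\ne y$ and $t\ge1-H$. This has probability $(1-1/k)H$.
- If $H>1$, the prediction is correct whenever $c=y$ and $t>H-1$. The error probability is at most $1-(2-H)/k\le(1-1/k)H$.

The best pair $(c,t)$ does at least as well as the random one. ∎

**Proof of Theorem 5.** We may assume that the first term of the claimed bound is at most $1$. The factor $\sqrt{1+\xi}$ in Proposition 13 then adds at most $\xi$, and Lemma 8 gives the error bound. The algorithm solves one semidefinite program and one linear program, and finds $t$ by sorting. ∎

## C Hardness

**Proof of Proposition 14.** Choose constants in the following order.

1. Take $\beta>0$ with $2^{L+1}\cdot58L^{5/4}\sqrt\Lambda\,\beta\le\kappa/2$.
2. Take an instance from Fact 17 with soundness $\zeta=\kappa\beta^2/(16\cdot21^L)$. Let $R$ be its left alphabet size.
3. Take an even integer $N\ge(100R/\beta)^4$.

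*Smoothing.* We apply the construction of [Kho02]. The new left vertices, forming a set $\mathcal U$, are $N$-tuples of old left vertices. Their labels are $N$-tuples of old labels. An edge at a tuple is given by a position and an old edge at that position. Its right endpoint is the tuple with that entry replaced by the old right endpoint. Its map applies the old map in that position and the identity elsewhere.

Perfect satisfiability is preserved. Soundness is preserved too, as one sees by conditioning on the position and the other entries. Every preimage under an edge map has size at most $R$. Two distinct labels of $u\in\mathcal U$ collide under a random edge at $u$ with probability at most $1/N$.

*The distribution.* Consider vectors $f=(f_u)_{u\in\mathcal U}$, where $f_u$ has one real coordinate for each label. For an edge map $\pi$, put $(\pi f_u)(j)=\sum_{i\in\pi^{-1}(j)}f_u(i)$. Let $\mathcal S$ be the subspace of those $f$ for which $\pi_ef_u$ depends only on the right endpoint $v$ of $e=(u,v)$. Denote this common vector by $f_v$. Let $\Pi$ be the orthogonal projection onto $\mathcal S$.

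Draw $u\in\mathcal U$ uniformly, and draw a vector $\Phi$ of independent copies of $\phi$, one for each label. Set
$$Z=\sqrt{|\mathcal U|}\;\Pi(e_u\otimes\Phi).$$
The support has polynomial size. It is rational, since $\Pi$ is rational and $N$ is even. Moreover, $\mathbb EZZ^\top=\Lambda\Pi\preceq\Lambda I$.

*Completeness.* If a labeling $A$ satisfies all edges, then $w=|\mathcal U|^{-1/2}(e_{A(u)})_u$ is a unit vector in $\mathcal S$. Hence $w\cdot Z=\Phi_{A(u)}$. The other coordinates of $\Phi$ are centered and independent of this one, so $\mathbb E[\mathrm{sign}(w\cdot Z)Z]=(\mathbb E|\phi|)\,w$.

*Soundness.* Let $h\in\mathcal H_L$. Let $\mathcal F\subseteq\mathcal S$ be the span of the projections of its $L$ normal vectors. Call $u$ *peaked* if some $f\in\mathcal F$ has $\|f_u\|_\infty\ge\beta\|f_u\|_2>0$.

*Part 1: vertices that are not peaked.* Condition on such a vertex $u$. If $f_u=0$ for all $f\in\mathcal F$, then $h(Z)=h(-Z)$. Otherwise, let the columns of $O$ be an orthonormal basis of $\{f_u:f\in\mathcal F\}$. The rows $o_i$ of $O$ satisfy $\|o_i\|\le\beta$ and $\sum_i\|o_i\|^2\le L$.

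The vector $X=\Lambda^{-1/2}\sum_i\Phi_io_i$ has identity covariance. The third absolute moments of its summands add up to at most $\sqrt\Lambda\,\beta L$.

Each linear form used by $h$, evaluated at $Z$, is a linear function of $X$. So $h(Z)=1$ exactly when $X\in C$, where $C$ is a disjoint union of at most $2^L$ convex sets. Likewise, $h(-Z)=1$ exactly when $X\in-C$. The sets $C$ and $-C$ have equal Gaussian measure. By Fact 18 and the choice of $\beta$, the two conditional probabilities differ by at most $\kappa/2$.

*Part 2: few vertices are peaked.* For a right vertex $v$, fix a $\frac15$-net in $\ell_\infty$ of
$$\{f_v:f\in\mathcal F,\ \|f_v\|_\infty\le2\}.$$
This is a ball in a normed space of dimension at most $L$, so $21^L$ points suffice. For each net point $f'$, consider the set $\{j:|f'(j)|\ge3/4\}$. Let $\mathrm{List}(v)$ be the union of those sets that have size at most $4/\beta^2$. Then $|\mathrm{List}(v)|\le4\cdot21^L/\beta^2$.

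For a peaked vertex $u$, choose $f\in\mathcal F$ and a label $i_u$ with
$$|f_u(i_u)|=\|f_u\|_\infty=1,\qquad\|f_u\|_2\le1/\beta.$$
Call a label $i$ *big* if $|f_u(i)|\ge1/(100R)$. There are at most $(100R/\beta)^2$ big labels. By the choice of $N$, at least half of the edges $e=(u,v)$ at $u$ have $\pi_e$ injective on them.

Fix such an edge. Each $f_v(j)$ is within $0.01$ of $f_u(i)$ if $j$ has a big preimage $i$, and within $0.01$ of zero otherwise. In particular $\|f_v\|_\infty\le2$, so some net point $f'$ is within $1/5$ of $f_v$. This point satisfies $|f'(\pi_e(i_u))|\ge0.79$. Every $j$ with $|f'(j)|\ge3/4$ has a preimage $i$ with $|f_u(i)|>1/2$, so there are at most $4/\beta^2$ such $j$. Hence $\pi_e(i_u)\in\mathrm{List}(v)$.

Label each peaked $u$ by $i_u$, each $v$ with a nonempty list by a random member of it, and all other vertices arbitrarily. If a fraction $\alpha$ of $\mathcal U$ is peaked, the expected fraction of satisfied edges is at least $\alpha\beta^2/(8\cdot21^L)$. This is at most $\zeta$, so $\alpha\le\kappa/2$.

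*Combining.* Averaging over $u$ bounds $\Pr[h(Z)=1]-\Pr[h(-Z)=1]$ by $\kappa/2+\alpha\le\kappa$. ∎

**Proof of Theorem 4.** Suppose that some $\epsilon<\epsilon_0-3\eta$ is efficiently attainable with output in $\mathcal H_L$.

*Parameters.* Put $g=\gamma/\sqrt2$, so that $4\epsilon_0^2=\sigma^2\eta/g^2$. Choose a rational $m$ with
$$2(\epsilon+\eta)<m<2\epsilon_0-4\eta.$$
Then $2\eta<m<1$ and $m(m+5\eta)<(m+4\eta)^2<\sigma^2\eta/g^2$. By continuity, some positive rational $\eta_1<\eta$ satisfies $m(m+5\eta_1)<\sigma^2\eta_1/g^2$.

Set $\nu=\eta_1/m$, so that $\Lambda=m/\eta_1-1$. The last inequality reads $g^2m(\Lambda+6)<\sigma^2$. We can therefore choose positive rationals $\rho,\lambda$ with
$$2m\rho^2\le\sigma^2,\qquad m(\Lambda+4)\lambda^2\le\sigma^2,\qquad g^2(\rho^{-2}+\lambda^{-2})<1. \tag{7}$$
Choose an integer $\rho'$ so large that $g^2(\rho^{-2}+\lambda^{-2})+(k-2)(\gamma/\rho')^2\le1$. Finally, choose $\kappa>0$ with $m(1-\kappa)/2>\epsilon+\eta$.

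*The instance.* Given a formula, take $Z$ from Proposition 14. Let $z=(0,\lambda Z)$ with probability $m$, and $z=(\rho,0)$ otherwise. Draw an independent uniform sign $b$. Output $x=(bz,\rho')$, with label $1$ if $b=1$ and label $2$ if $b=-1$. Call this distribution $\widetilde{\mathcal D}$.

*Satisfiable formulas.* Put $w^*=(g/\rho,\ gw/\lambda)$, so that $w^*\cdot z\in\{g,-g\Lambda\}$. Let the first two rows of $W^*$ be $(w^*/\sqrt2,0)$ and $(-w^*/\sqrt2,0)$. Let the remaining rows be $(0,-\gamma/\rho')$. Then $\|W^*\|_F\le1$.

Let $\mathcal D$ be obtained from $\widetilde{\mathcal D}$ by relabeling with $W^*$. It has margin $\sqrt2g=\gamma$, so Assumption 1 holds. The two labels differ with probability $m\nu=\eta_1$.

Put $z^*=\mathrm{sign}(w^*\cdot z)\,z$ and $Z^*=\mathrm{sign}(w\cdot Z)\,Z$. The two classes of $\mathcal D$ have equal weight and are distributed as $(\pm z^*,\rho')$. For any vector $v=(v_0,v_1)$,
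$$
\begin{aligned}
\mathrm{Var}(v\cdot z^*)&\le\mathbb E(v\cdot z^*-\rho v_0)^2=m\,\mathbb E(\lambda v_1\cdot Z^*-\rho v_0)^2\\
&\le m\big(\Lambda\lambda^2\|v_1\|^2+4\lambda\rho\|v_1\||v_0|+\rho^2v_0^2\big)\\
&\le m\big((\Lambda+4)\lambda^2\|v_1\|^2+2\rho^2v_0^2\big)\le\sigma^2\|v\|^2,
\end{aligned}
$$
by Proposition 14 and (7). So Assumption 2 holds with two components.

Consider the adversary that redraws every label from its conditional law under $\widetilde{\mathcal D}$ given $x$. If more than $\eta n$ labels would change, it leaves the sample alone instead. By Markov's inequality, this happens with probability at most $\eta_1/\eta$.

Set $\delta=(1-\eta_1/\eta)/2$ and run the learner on independent examples from $\widetilde{\mathcal D}$. Coupling this run with the adversary shows that, with probability at least $\delta$, the output has error at most $\epsilon$ on $\mathcal D$. It then has error at most $\epsilon+\eta$ on $\widetilde{\mathcal D}$.

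*Unsatisfiable formulas.* For $h\in\mathcal H_L$, the map $h'(v)=h(0,\lambda v,\rho')$ is also a function of $L$ halfspaces. The error of $h$ on $\widetilde{\mathcal D}$ is therefore at least
$$\frac m2\big(\Pr[h'(Z)\ne1]+\Pr[h'(-Z)=1]\big)\ge\frac{m(1-\kappa)}2>\epsilon+\eta .$$

*The decision procedure.* Run the learner within its time bound. Accept if it outputs a member of $\mathcal H_L$ with error at most $\epsilon+\eta$ on the explicitly listed distribution $\widetilde{\mathcal D}$. Unsatisfiable formulas are never accepted, and satisfiable ones are accepted with constant probability. Hence $\mathsf{NP}=\mathsf{RP}$. ∎

## D Useful Facts

**Fact 15 (Matrix Chernoff bound [Tro12]).** Let $X_i$ be independent positive semidefinite $d\times d$ matrices with $\|X_i\|\le b$ and $\|\sum_i\mathbb EX_i\|\le\mu$. For $\xi\in[0,1]$,
$$\Pr\Big[\big\|\textstyle\sum_iX_i\big\|\ge(1+\xi)\mu\Big]\le d\,e^{-\xi^2\mu/(3b)}.$$

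**Fact 16 (Vapnik–Chervonenkis inequality).** Suppose a family of events induces at most $Q$ patterns on any $2n$ points. With probability at least $1-\delta$, all their frequencies in $n$ independent draws are within $O\big(\sqrt{\log(4Q/\delta)/n}\big)$ of their probabilities.

**Fact 17 (Label Cover [ALMSS98, Raz98]).** For every $\zeta>0$, there are constants $R,R'$ and a polynomial-time reduction from 3SAT to left-regular bipartite graphs with a map $\pi_e:[R]\to[R']$ on each edge. A labeling $A$ satisfies $e=(u,v)$ if $\pi_e(A(u))=A(v)$. For satisfiable formulas, some labeling satisfies every edge. For unsatisfiable formulas, every labeling satisfies at most a $\zeta$ fraction of the edges.

**Fact 18 (Bentkus's Berry–Esseen bound, with the constant of [Rai19]).** Let $X=\sum_iX_i$ be a sum of independent centered vectors in $\mathbb R^l$ with $\mathrm{Cov}(X)=I$. For every measurable convex set $C$,
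$$\big|\Pr[X\in C]-\Pr[\mathcal N(0,I)\in C]\big|\le(42\,l^{1/4}+16)\sum_i\mathbb E\|X_i\|^3 .$$
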